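# No Spurious Local Minimizers for the $k$-th Largest Eigenvalue of a Typical Gaussian Family

Claude

*Autonomous unpublished manuscript*

### The range $k\le n/\mathrm{polylog}\,n$ and $\mathrm{polylog}\,n\le m\le n^2/\mathrm{polylog}\,n$

**ABSTRACT**

We consider the minimization of the $k$-th largest eigenvalue of $A_0+x_1A_1+\dots+x_mA_m$, where the $A_i$ are symmetric $n\times n$ matrices. This function is the difference of two sums of largest eigenvalues. It is nonsmooth and nonconvex, and minimizing it is NP-hard already for $k=2$. We prove that the difficulty of spurious local minimizers disappears for typical Gaussian data. Let the $A_i$ be independent GOE matrices, with $(\log n)^{100}\le m\le n^2/(\log n)^{400}$ and $k\le n/(\log n)^{200}$. Then, with probability tending to one, there is exactly one local minimizer, and it is global. It is also the only second-order stationary point. At this point the $k$-th eigenvalue ranks first in its cluster, and transversality, strict complementarity and positivity of the $\mathcal U$-Hessian all hold. The proof is a Kac–Rice count over the strata of the $\mathcal{VU}$-decomposition, accurate to a factor $1+o(1)$.

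**KEYWORDS** Eigenvalue optimization; arbitrary eigenvalue; DC function; $\mathcal{VU}$-decomposition; spurious local minimizer; Kac–Rice formula

**MATHEMATICAL SUBJECT CLASSIFICATION** 90C26; 49J52; 15A18; 60B20

## 1. Introduction

Eigenvalue optimization appears in control, structural design and combinatorial relaxations; see the survey [2]. Its best understood objective is the sum $F_k=\lambda_1+\dots+\lambda_k$ of the largest eigenvalues, which is convex. Optimality conditions for $F_k$ were given in [3, 6]. Second-order methods were developed by Shapiro and Fan [4], by Oustry [5] for $k=1$, and by Huang, Lu, Yuan and Li [1] in the $\mathcal{VU}$ framework.

This article concerns a single, arbitrary eigenvalue:

$$(P)\qquad \min_{x\in R^m} f(x):=\lambda_k(A(x)),\qquad A(x)=A_0+\mathscr Ax,\quad \mathscr Ax=\sum_{i=1}^m x_iA_i .$$

Since $\lambda_k=F_k-F_{k-1}$, this is a DC problem. The second-order results of [7] and [1, Section 5] treat points where $\lambda_k$ ranks first in its group of equal eigenvalues, and [1] leaves the other positions open. Berkolaiko and Zelenko [8] determined the local Morse theory of $\lambda_k$ for generic families. These results do not say whether a local solution of $(P)$ solves $(P)$.

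In the worst case the problem is hard. Let $X$ range over the symmetric $l\times l$ matrices with unit diagonal, and put $A=\mathrm{diag}(X,-X,-X)$. Then $\lambda_2(A)\ge0$, with equality exactly at the $2^{l-1}$ matrices $vv^T$, $v\in\{\pm1\}^l$. Adding the affine condition $a^TXa=0$ encodes the partition problem.

We show that typical problems behave differently. For independent Gaussian data with

$$(\log n)^{100}\le m\le \frac{n^2}{(\log n)^{400}},\qquad 2\le k\le \frac{n}{(\log n)^{200}}, \tag{1.1}$$

the function $f$ has exactly one local minimizer with probability tending to one (Theorem 4.1). The exponents are not optimized. Both upper limits are best possible up to logarithmic factors, because $f$ is almost surely unbounded below when $k>(n+1)/2$ or $m\ge n(n+1)/2$.

The closest probabilistic results concern convex problems. They include the rank distribution of Gaussian semidefinite programs [9] and the rank of the Max-Cut relaxation with random weights [10, 11]. Absence of spurious minimizers is known for Burer–Monteiro factorizations [12], where it is inherited from an equivalent convex program. No such program is used here. Our method belongs to the Kac–Rice approach to smooth random landscapes [13, 14, 15], where the phenomenon is called topology trivialization. Counts on the exponential scale do not suffice for uniqueness. We therefore carry out the count to a factor $1+o(1)$, over strata of every multiplicity.

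The idea is as follows. A stationary point gives a matrix $Z$ and a multiplier $Y$. For a suitable $s>0$, the count becomes an integral in which $Z+sY$ has the Gaussian weight. One must then choose which eigenvalues of $Z+sY$ come from the $k-1$ eigenvalues that $f$ ignores. Positivity of the $\mathcal U$-Hessian essentially forces them to be the largest ones, and this single choice has mass at most $1+o(1)$.

Section 2 contains estimates for random determinants and for the GOE spectrum. Section 3 describes the stationary points and bounds their expected number by an integral. Section 4 proves the main theorem. Section 5 gives an application, and Section 6 lists open questions.

## 2. Preparation and preliminary results

### 2.1. Basic notation and terminology

The space $S_n$ of symmetric matrices has dimension $N=n(n+1)/2$, inner product $\langle A,B\rangle=\mathrm{tr}\,AB$ and norm $|\cdot|$. Its standard Gaussian density is $\phi$. Throughout, $A_0,\dots,A_m$ are independent with density $\phi$. The letters $C,c$ denote positive absolute constants, and $n$ is large.

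If $G$ has density $\phi$, the ordered eigenvalues of $\sqrt{2/n}\,G$ have density

$$p(g)=\mathrm{const}\cdot\prod_{i<j}|g_i-g_j|\,\exp\Big(-\frac n4\sum_i g_i^2\Big).$$

We use this formula for all $g\in R^n$. Let $\sigma$ be the semicircle density on $[-2,2]$, and put

$$n_g(x)=\#\{i:g_i>x\},\qquad n_{sc}(x)=n\int_x^\infty\sigma,\qquad \delta(x)=(x-2)_+,\qquad \iota(\delta)=\delta^{3/2}+\delta^2 .$$

The *discrepancy* $D(g)$ is the least $D\ge1$ such that

$$|n_g(x)-n_{sc}(x)|\le D\quad(x\in R),\qquad n\,\iota(\delta)\,n_g(2+\delta)\le D^2\quad(\delta>0). \tag{2.1}$$

In particular, for every function $\varphi$ of bounded variation,

$$\Big|\sum_i\varphi(g_i)-n\int\varphi\sigma\Big|\le D\,\mathrm{Var}\,\varphi,\qquad\text{and}\qquad n\sum_i\iota(\delta(g_i))\le CD^2\log n. \tag{2.2}$$

### 2.2. Random determinants

Let $\det_+H=\det H$ if $H\succ0$, and $\det_+H=0$ otherwise. For a real vector $\kappa$ and a standard Gaussian matrix $\Gamma$ with $\ell$ columns, set

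$$H_\ell=\Gamma^T\mathrm{Diag}(\kappa)\Gamma,\qquad \psi_\ell(\kappa)=\frac{\mathbb E\det_+H_\ell}{\ell!}.$$

By convention $\psi_0=1$, and $\psi_\ell=0$ for $\ell<0$. The function $\psi_\ell$ is nondecreasing in each entry and positively homogeneous of degree $\ell$. If all entries of $\kappa$ exceed $-1$, put

$$\Pi(\kappa)=\prod_e(1+\kappa_e),\qquad V(\kappa)=\sum_e\frac{\kappa_e}{(1+\kappa_e)^2}.$$

**Lemma 2.1.** *Suppose that all $\kappa_e>-1$ and $V=V(\kappa)\ge0$. Then*

$$\psi_\ell(\kappa)\le\frac{(\mathbb E\det H_\ell^2)^{1/2}}{\ell!}\le(\ell+2)\,\Pi(\kappa)\,\chi(V),$$

*where $\chi\le1$ is a fixed decreasing function with $\chi(V)\sim(2\pi V^3)^{-1/2}$ as $V\to\infty$.*

*Proof.* By the Cauchy–Binet formula, $\det H_\ell=\sum_{|T|=\ell}\kappa^T(\det\Gamma_T)^2$, where $\kappa^T=\prod_{e\in T}\kappa_e$. If $|T\cap T'|=j$, Gram–Schmidt orthogonalization, starting with the common rows, gives

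$$\frac{\mathbb E(\det\Gamma_T\det\Gamma_{T'})^2}{\ell!^2}=\prod_{i=0}^{j-1}\frac{\ell-i+2}{\ell-i}=(\ell+1)(\ell+2)\int_0^1(1-u)u^{\ell-j}\,du .$$

Hence $\mathbb E\det H_\ell^2/\ell!^2$ equals

$$(\ell+1)(\ell+2)\int_0^1(1-u)\,[t^\ell t'^\ell]\prod_e\big(1+\sqrt u\,\kappa_e(t+t')+\kappa_e^2tt'\big)\,du .$$

Extract the coefficient on the torus $t=e^{i(\alpha+\beta)}$, $t'=e^{i(\alpha-\beta)}$, with $|\alpha|\le\pi$ and $|\beta|\le\pi/2$. If $\cos\theta=\sqrt u\cos\beta$, the factor indexed by $e$ equals $(1+\kappa_ee^{i(\alpha+\theta)})(1+\kappa_ee^{i(\alpha-\theta)})$.

Since $|1+\kappa_ee^{i\vartheta}|^2=(1+\kappa_e)^2-2\kappa_e(1-\cos\vartheta)$, we have

$$\prod_e|1+\kappa_ee^{i\vartheta}|\le\Pi(\kappa)\,e^{-V(1-\cos\vartheta)}.$$

The bound follows with

$$\chi(V)^2=\frac1{2\pi^2}\int_0^1\!\!\iint(1-u)\,e^{-2V(1-\sqrt u\cos\alpha\cos\beta)}\,d\alpha\,d\beta\,du .$$

Laplace's method at $(u,\alpha,\beta)=(1,0,0)$ gives the asymptotics. ∎

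A single entry below $-1$ makes $\psi_\ell$ exponentially smaller.

**Lemma 2.2.** *Let $\kappa$ be as in Lemma 2.1, with at most $n^2$ entries. For $\ell\le n^2$ and $0<\varepsilon\le1$,*

$$\psi_\ell(\kappa,-1-\varepsilon)\le n^C\,\Pi(\kappa)\,e^{-cV\varepsilon^2}.$$

*Proof.* By Lemma 2.1 we may assume $V\varepsilon\ge32$. For $y\le0$ put $\varphi(y)=-\ell y+\log\Pi(e^y\kappa)$. A termwise comparison gives $\varphi''(y)=V(e^y\kappa)\ge e^yV$. Lemma 2.1, applied to $e^y\kappa$, therefore bounds the $L^2$ norms of both $\det H_\ell$ and $\det H_{\ell-1}$ by $(\ell+2)\,\ell!\,e^{\varphi(y)}$.

Let $y_0=-\log(1+\varepsilon)$ and $y_1=y_0/2$. If $\varphi'(y_1)\ge0$, which includes the case $\ell=0$, then $\varphi(y_1)\le\varphi(0)-cV\varepsilon^2$ and we are done. Otherwise

$$\varphi(y_0)\ge\varphi(y_1)+cV\varepsilon^2,\qquad \varphi'\le-V\varepsilon/8\le-4\ \text{ on }(-\infty,y_0]. \tag{2.3}$$

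Let $\gamma$ be the additional Gaussian row. If $H_\ell-(1+\varepsilon)\gamma\gamma^T\succ0$, then $H_\ell\succ0$ and $|H_\ell^{-1/2}\gamma|^2<e^{y_0}$. Consequently

$$\ell!\,\psi_\ell(\kappa,-1-\varepsilon)\le(2\pi)^{-\ell/2}\int_{|\xi|^2<e^{y_0}}\mathbb E\big[(\det{}_+H_\ell)^{3/2}e^{-\xi^TH_\ell\xi/2}\big]\,d\xi .$$

By rotation invariance, take $\xi=(\sqrt u,0,\dots,0)$. Then $\det_+H_\ell\le(h_{11})_+\det_+H_{\ell-1}$, where $h_{11}$ is the first entry of $H_\ell$ and the two factors are independent. A Gaussian change of variance gives

$$\mathbb E\big[(h_{11})_+^{3/2}e^{-uh_{11}/2}\big]\le C(n^2/u)^{3/2}\,\Pi(u\kappa)^{-1/2}.$$

Let $\varphi_*=\min\{\varphi(0),\varphi(y_1)\}$. Polar coordinates and Stirling's formula now give

$$\psi_\ell(\kappa,-1-\varepsilon)\le n^Ce^{3\varphi_*/2}\int_{-\infty}^{y_0}e^{-\varphi(y)/2-3y/2}\,dy .$$

By (2.3), the right side is at most $n^Ce^{\varphi(0)-cV\varepsilon^2}$. ∎

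### 2.3. The discrepancy of the GOE spectrum

We need a Gaussian tail bound for $D$. The moment argument below follows the loop equation method of Bourgade, Mody and Pain [16].

**Lemma 2.3.** *Under the density $p$, we have $\mathbb P(D>t)\le\exp(-ct^2/\log^2n)$ for all $t\ge\log^2n$.*

*Proof.* Fix $z=E+i\eta$ with $|E|\le2$ and $\eta>0$. Put

$$v_i=(g_i-z)^{-1},\qquad S=\frac1n\sum_i v_i,\qquad R=S^2+zS+1.$$

Integration by parts gives

$$\mathbb E[R\Phi]=n^{-2}\,\mathbb E\Big[2\sum_iv_i\partial_i\Phi-\Phi\sum_iv_i^2\Big].$$

Take $\Phi=R^{q-1}\bar R^q$. Use $\sum|v_i|^2=n\,\mathrm{Im}\,S/\eta$, $|v_i|\le1/\eta$ and $\mathrm{Im}\,S\le|2S+z|/2$. With $\zeta=\sqrt q/(n\eta)$, Hölder's inequality yields $\|R\|_{2q}\le C\zeta\|2S+z\|_{2q}$. Since $(2S+z)^2=4R+z^2-4$, it follows that

$$\|R\|_{2q}\le C(\zeta^2+\zeta\vartheta),\qquad\vartheta=|z^2-4|^{1/2}.$$

Let $S_0$ be the Stieltjes transform of $\sigma$, and let $S_1$ be the other root of $X^2+zX+1$. We have $|S_0-S_1|=\vartheta$, and $\mathrm{Im}\,S_1\le-c\vartheta$ because $|E|\le2$. Hence $|S-S_1|\ge c(\vartheta+|S-S_0|)$. As $R=(S-S_0)(S-S_1)$, this gives $\|S-S_0\|_{2q}\le C\zeta$.

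Next,

$$n\int_{1/n}^\infty\mathrm{Re}\,S(E+i\eta)\,d\eta=\sum_i\arctan(n(g_i-E)).$$

The part $\eta>n$ of the left side is at most $n^{-1}\sum|g_i-E|$ in absolute value. Replacing $\arctan$ by $\frac\pi2\,\mathrm{sign}$ costs at most $C\sum_i\min\{1,(n|g_i-E|)^{-1}\}$. This sum is bounded dyadically using $\#\{i:|g_i-E|\le\eta\}\le2n\eta\,\mathrm{Im}\,S$. Comparing with the same identity for $\sigma$, we obtain

$$\|n_g(E)-n_{sc}(E)\|_{2q}\le C\sqrt q\,\log n\qquad(q=1,2,\dots).$$

A union bound over the $n+1$ quantiles of $\sigma$, together with monotonicity, handles the first condition in (2.1).

For the second condition we use two known facts.

* For both the GOE and the GUE, scaled to $[-2,2]$, we have $\mathbb P(g_1>2+\delta)\le Ce^{-cn\iota(\delta)}$. This is [18, Theorem 1] for $\delta\le2$, and Gaussian concentration for $\delta>2$.
* The even-numbered points in the union of independent GOE spectra of sizes $n$ and $n+1$, with the same entry variance, form a GUE spectrum of size $n$ [17].

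Thus $j$ GOE points above $2+\delta$ produce at least $\lfloor j/2\rfloor$ GUE points above it. The GUE is determinantal, so its correlation functions are bounded by products of one-point functions. Therefore

$$\mathbb P(g_j>2+\delta)\le\big(Cne^{-cn\iota(\delta)}\big)^{\max\{1,\lfloor j/2\rfloor\}}.$$

For each $j$ choose $\delta$ with $jn\iota(\delta)=t^2$. If $n\iota(\delta)\ge C\log n$, this probability is at most $e^{-ct^2}$. Otherwise $j>t$, and the event violates the first condition in (2.1) with $D=t$. ∎

## 3. $\mathcal{VU}$-space decomposition and the number of stationary points

### 3.1. The structure of stationary points

Let $\mathcal M(p,q)$ be the manifold of matrices with $\lambda_p>\lambda_{p+1}=\dots=\lambda_q>\lambda_{q+1}$. With $r=q-p$, its codimension is $d=r(r+1)/2-1$.

Suppose $A(x)\in\mathcal M(p,q)$ with $p<k\le q$, and let $Q$ be an orthonormal basis of the eigenspace of $\lambda_k$. By [6],

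$$f'(x;\xi)=\lambda_{k-p}\big(Q^T(\mathscr A\xi)Q\big).$$

We call $x$ *stationary* if $f'(x;\cdot)\ge0$. Put $L_x=\{Q^T(\mathscr A\xi)Q:\xi\in R^m\}$. The *transversality* condition is

$$(T)\qquad L_x+RI=S_r .$$

The spaces of the decomposition are $\mathcal U=\{\xi:Q^T(\mathscr A\xi)Q\in RI\}$ and $\mathcal V=\mathcal U^\perp$. The first statement is deterministic.

**Proposition 3.1.** *If $x$ is stationary and $j=k-p$, then $\mathrm{codim}\,L_x\ge j(j+1)/2$. If $(T)$ also holds, then $p=k-1$. In that case there is a unique $Y=Q\Upsilon Q^T$ with $\mathrm{tr}\,Y=1$ and $\mathscr A^*Y=0$, and it satisfies $Y\succeq0$.*

*Proof.* Suppose the codimension is smaller. By the Barvinok–Pataki rank bound [19], the nonempty set $\{B\succeq0:B-I\in L_x\}$ contains a matrix of rank less than $j$. Then $\lambda_j(B-I)=-1$, which contradicts stationarity.

Under $(T)$ the codimension is at most one. Hence $j=1$ and $L_x=\Upsilon^\perp$, where we can normalize $\mathrm{tr}\,\Upsilon=1$. If $\Upsilon$ were indefinite, $L_x$ would contain a negative definite matrix. ∎

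At such a point, write $Z=A(x)$ and $\tau=f(x)$. Choose common orthonormal eigenvectors $e_i$ of $Z$ and $Y$, with eigenvalues $z_i$ and $y_i$. Let $\mathcal C=\{k,\dots,q\}$ be the cluster. For $i\in\mathcal C$ and $j\notin\mathcal C$, put

$$E_{ij}=\frac{e_ie_j^T+e_je_i^T}{\sqrt2},\qquad K_{ij}=\frac{y_i}{\tau-z_j}.$$

The function $f$ is smooth on the manifold $A^{-1}(\mathcal M(p,q))$, whose tangent space is $\mathcal U$. Along a curve through $x$ in this manifold we have $\tau'=0$, and second-order perturbation theory gives

$$\tau''I=Q^T\big(Z''+2Z'(\tau I-Z)^\dagger Z'\big)Q.$$

Pairing with $\Upsilon$ removes $Z''$. The Hessian of $f$ on the manifold, which is the *$\mathcal U$-Hessian*, is therefore

$$H(\xi)=\sum_{i\in\mathcal C,\ j\notin\mathcal C}K_{ij}\langle\mathscr A\xi,E_{ij}\rangle^2,\qquad\xi\in\mathcal U .$$

The coefficients with $j<k$ are nonpositive, and they carry the nonconvexity.

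**Definition 3.1.** A point is *second-order stationary* if it is stationary, satisfies $(T)$, and has $H\succeq0$.

**Proposition 3.2.** *Almost surely, $(T)$ holds everywhere, there are finitely many stationary points, and each of them has $\Upsilon\succ0$ and $H$ nonsingular. In particular, every local minimizer is second-order stationary.*

*Proof.* The assertion about $(T)$ follows from Sard's theorem, by varying $A_0$.

Let $\mathcal N_r$ be the $N$-dimensional manifold of pairs $(Z,Y)$ with $Z\in\mathcal M(k-1,k-1+r)$, $Y=Q\Upsilon Q^T$ and $\mathrm{tr}\,\Upsilon=1$. Its tangent space has a basis of three kinds of vectors:

* $(0,E)$, where $E$ runs through an orthonormal basis of the $d$-dimensional space $\{QBQ^T:\mathrm{tr}\,B=0\}$;
* $(E_{ij},K_{ij}E_{ij})$, for $i\in\mathcal C$ and $j\notin\mathcal C$;
* $(E,0)$, where $E$ runs through an orthonormal basis of the remaining directions of $S_n$.

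Let $\Theta$ be the measure that gives this basis unit volume. Stationary points correspond to the zeros with $Y\succeq0$ of

$$\Xi(Z,Y,x)=(A_0+\mathscr Ax-Z,\ \mathscr A^*Y).$$

Let $B$ be the $d\times m$ matrix whose rows are the vectors $\mathscr A^*E$ for $E$ of the first kind. Then $\ker B=\mathcal U$. Eliminating the other two kinds of directions leaves a bordered matrix, so the Jacobian of $\Xi$ with respect to $\Theta\otimes dx$ is

$$\det(BB^T)\,|\det H|. \tag{3.1}$$

Since $Y\ne0$, the map $\Xi$ is a submersion in the data $(A_0,\mathscr A)$. By parametric transversality, almost surely all its zeros are regular and avoid the lower-dimensional set $\{\det\Upsilon=0\}$. A discrete semialgebraic set is finite. ∎

### 3.2. The counting formula

A *configuration* consists of an integer $r\ge1$, a level $\tau$ and a vector $g\in R^n$. Its indices are divided into

$$\mathcal T=\{1,\dots,k-1\},\qquad\mathcal C=\{k,\dots,k+r-1\},\qquad\mathcal B=\{k+r,\dots,n\}.$$

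We require $g$ to be decreasing within each block, with $g_i>\tau$ on $\mathcal T\cup\mathcal C$ and $g_i<\tau$ on $\mathcal B$. No order is imposed between $\mathcal T$ and $\mathcal C$. The configuration is *ordered* if $g_{k-1}>g_k$. An integral over configurations means a sum over $r$ and a Lebesgue integral in $(\tau,g)$.

Put $c_i=g_i-\tau$ for $i\in\mathcal C$, and $a_j=g_j-\tau$ for $j\in\mathcal T$. Further, let

$$w=\max_{\mathcal C} c_i,\qquad s=\sum_{\mathcal C}c_i,\qquad\nu=\frac n2\sum_{\mathcal C}g_ic_i,\qquad\kappa_{ij}=\frac{c_i}{\tau-g_j}\quad(i\in\mathcal C,\ j\notin\mathcal C).$$

**Theorem 3.1.** *Let $\tau_0\ge1$. Let $\mathcal Z$ be the number of second-order stationary points with $\sqrt{2/n}\,f(x)>\tau_0\sqrt{1+|x|^2}$. Then*

$$\mathbb E\mathcal Z\le\Big(1+\frac Cm\Big)\sqrt{2\pi m}\int_{\tau>\tau_0,\ m\le\nu\le m+1}(1+2w)\,|\partial_\tau\nu|\,\frac{\psi_{m-d}(\kappa)}{\prod|1+\kappa_{ij}|}\,p(g). \tag{3.2}$$

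*Proof.* Until the last step we work with the unscaled matrices. Apply the weighted Kac–Rice formula [20, Chapter 6] to $\Xi$, on the set where $\Upsilon\succ0$, with weight $1_{H\succ0}$. It expresses the expected count as the integral of the density of $\Xi$ at $0$, multiplied by the conditional mean of the weighted Jacobian.

*Step 1: the Gaussian computation.* Put $b=1+|x|^2$ and $\Sigma=I-xx^T/b$, and note that $\langle Z,Y\rangle=\tau$. The density of $\Xi$ at $0$ is

$$b^{-N/2}\phi(Z/\sqrt b)\cdot(2\pi|Y|^2)^{-m/2}\,b^{1/2}\exp\Big(-\frac{|x|^2\tau^2}{2b|Y|^2}\Big).$$

Given $\Xi=0$, the matrix $\mathscr A\Sigma^{-1/2}$ is distributed as the projection onto $Y^\perp$ of $Zx^T/\sqrt b+\Gamma$, where $\Gamma$ is standard Gaussian.

Let $Y_0=Y-QQ^T/r$ and $\gamma=1-|Y_0|^2/|Y|^2\in[0,1]$. If $Y_0\ne0$, take $Y_0/|Y_0|$ as a basis vector of the first kind. All other directions entering (3.1) are orthogonal to both $Y$ and $Z$. Their rows are therefore independent standard Gaussian vectors. The exceptional row is independent of them and has mean squared length

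$$\gamma m+(1-\gamma)\frac{|x|^2\tau^2}{b|Y|^2}.$$

Since $\det\Sigma=1/b$, the conditional mean of the weighted Jacobian is

$$\frac{m!}b\Big(\gamma+(1-\gamma)\frac{|x|^2\tau^2}{mb|Y|^2}\Big)\psi_{m-d}(K).$$

Under $Z\mapsto tZ$, the measure $\psi_{m-d}(K)\,d\Theta$ is multiplied by $t^{N-m}$. Replace $Z$ by $\sqrt b\,Z$, and then substitute $\xi=x\tau/|Y|$. With $a=|Y|^2/\tau^2$ and $\xi$ standard Gaussian in $R^m$, we obtain

$$\mathbb E\mathcal Z=\sum_r\int\phi(Z)\,\psi_{m-d}(K)\,\frac{m!}{\tau^m}\ \mathbb E_\xi\frac{\gamma+(1-\gamma)|\xi|^2/m}{(1+a|\xi|^2)^{(m+1)/2}}\ d\Theta,$$

where the integral is over $\tau>\tau_0\sqrt{n/2}$.

*Step 2: the parameter $s$.* The numerator has mean one, and numerator and denominator both increase with $|\xi|$. By Chebyshev's association inequality, replacing the numerator by $1$ gives an upper bound.

Let $S,S',U$ be independent Gamma variables with shapes $m/2$, $(m+1)/2$ and $m$. The duplication formula shows that $4SS'$ and $U^2$ have the same Mellin transform. Hence

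$$\mathbb E(1+a|\xi|^2)^{-(m+1)/2}=\mathbb Ee^{-2aSS'}=\mathbb Ee^{-aU^2/2}.$$

It follows that

$$\mathbb E\mathcal Z\le\sum_r\int\psi_{m-d}(K)\ m\int_0^\infty s^{m-1}\phi(Z+sY)\,ds\ d\Theta .$$

Put $\nu(s)=s\tau+s^2|Y|^2$ and $J(s)=s^m\phi(Z+sY)$, and define $s_0$ by $\nu(s_0)=m$. We have $d\log J/d\log s=m-\nu$, and $\nu(s)/s$ is increasing. Thus $J(s_0e^u)\le J(s_0)e^{m(1+u-e^u)}$. Moreover, $J(s_0)\le e^{1/m}J(s)$ whenever $m\le\nu(s)\le m+1$. Therefore

$$m\int_0^\infty J\,\frac{ds}s\le\frac{m!\,e^{m+1/m}}{m^m}\int_{m\le\nu\le m+1}J(s)\,(\tau+2s|Y|^2)\,ds .$$

*Step 3: change of variables.* For fixed $s$ put $G=Z+sY$. The tangent basis gives

$$dG=s^d\prod|1+sK_{ij}|\,d\Theta .$$

A preimage of $G$ is specified by dividing its eigenvalues into $\mathcal T,\mathcal C,\mathcal B$. Then $c_i=sy_i$, $\kappa=sK$ and $\tau=(\sum_{\mathcal C}g_i-s)/r$. For fixed $G$ we thus have $|ds|=r\,|d\tau|$.

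Finally, scale the eigenvalues by $\sqrt{2/n}$. In the scaled variables, $\tau\ge1$ gives

$$\frac n2\,r\Big(\tau+\frac2s\sum_{\mathcal C}c_i^2\Big)\le(1+2w)\,|\partial_\tau\nu|.$$

Stirling's formula completes the proof. ∎

## 4. Uniqueness of the local minimizer

**Theorem 4.1.** *Let $A_0,\dots,A_m$ be independent standard Gaussian elements of $S_n$. Uniformly in $(m,k)$ satisfying (1.1), the following holds with probability tending to one as $n\to\infty$.*

1. *The function $f=\lambda_k\circ A$ is coercive and has exactly one second-order stationary point $x^*$.*
2. *The point $x^*$ is the only local minimizer of $f$, and it is global.*
3. *At $x^*$ we have $\lambda_{k-1}>\lambda_k$, condition $(T)$, strict complementarity $\Upsilon\succ0$, and $H\succ0$ on $\mathcal U$.*

The proof consists in showing that the right side of (3.2) is at most $1+o(1)$. Set

$$\omega=(\log n)^5,\qquad\rho=\omega^{-12},\qquad\tau_0=2-2\rho^2 .$$

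By (1.1), we have $m\ge\omega^{20}$, $k=o(n\rho^3)$ and $m\log^3n=o(n^2\rho^6)$.

### 4.1. Estimates for a configuration

All configurations below lie in the domain of (3.2) and have $d\le m$. Write $D=D(g)$ and $\rho_\tau=\sqrt{(2-\tau)_+}$. The conditions $d\le m$ and $m\le\nu\le m+1$ give

$$r\le2\sqrt m,\qquad ns\le4m,\qquad\rho_\tau\le2\rho,\qquad w\ge1/n\ \text{ if }\tau<2 .$$

Above $\tau$ we have $\sigma\le C\rho_\tau$. Hence (2.2) gives

$$\sum_{j:\,g_j>\tau}\frac1{\max\{|g_j-x|,L\}}\le C\Big(n\rho_\tau\log n+\frac DL\Big) \tag{4.1}$$

for every $x$, provided that $L\ge n^{-2}$ or $\tau\ge2$.

For $x>\tau$ we also have

$$\int_{y<\tau}\frac{\sigma(y)\,dy}{x-y}\ge1-\sqrt{\delta(x)}-C\rho_\tau . \tag{4.2}$$

To see this, replace $x$ by $\tilde x=\max\{x,2\}$. The integral over $[-2,2]$ is then $(\tilde x-\sqrt{\tilde x^2-4})/2$, and the part over $y>\tau$ is at most $C\rho_\tau$.

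Call a configuration *inner* if $\tau\le2-w/10$, and *outer* otherwise. Put $M=n\rho_\tau w$ for inner configurations and $M=0$ for outer ones. Call a configuration *$\varepsilon$-ordered* if $a_j\ge(1-\varepsilon)w$ for all $j\in\mathcal T$.

**Lemma 4.1.** *Let the configuration be $\varepsilon$-ordered, with $\varepsilon\le1/10$. An interval of length $\theta w$ above $\tau+w/4$ contains at most $C\theta M+2D$ points of $g$. Moreover,*

$$M^2\le C(\rho m+D^2). \tag{4.3}$$

*Proof.* The first assertion follows from (2.1). In the outer case the interval lies above $2$.

In the inner case, the interval $(\tau+w/40,\tau+w/20)$ contains at least $cM-2D$ points, all belonging to $\mathcal C$. Hence $s\ge w(cM-2D)/40$. Multiplying by $n\rho_\tau$ gives (4.3). ∎

Define the truncated vector $\kappa^\varepsilon_{ij}=\max\{\kappa_{ij},\varepsilon-1\}$. Only entries with $j\in\mathcal T$ can change, and $\kappa^1$ is the positive part of $\kappa$.

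**Lemma 4.2.** *Let $m^{-1/2}\le\varepsilon\le\omega^{-3}$ and $D\le2\varepsilon\sqrt m/\omega$. Then $V(\kappa^1)\ge(1-o(1))m$. If the configuration is also $\varepsilon$-ordered, then $V(\kappa^\varepsilon)\ge(1-o(1))m$.*

*Proof.* We have

$$V(\kappa^1)=\sum_{i\in\mathcal C}\sum_{l\in\mathcal B}\Big(\frac{c_i}{g_i-g_l}-\frac{c_i^2}{(g_i-g_l)^2}\Big).$$

For each $i$, the summand has variation $1/2$ as a function of $g_l<\tau$. Write $\delta_i=\delta(g_i)$, so that $c_i\le\rho_\tau^2+\delta_i$. Since $\sigma(y)\le C(\rho_\tau+\sqrt{\tau-y})$ for $y<\tau$,

$$\int_{y<\tau}\frac{c_i\,\sigma(y)\,dy}{(g_i-y)^2}\le C\big(\rho+\sqrt{\delta_i}\big).$$

Combining this with (2.2), (4.2) and $\nu\le n\sum c_i(1+\delta_i/2)$, we get

$$V(\kappa^1)\ge\nu-Cn\sum_{\mathcal C}c_i\big(\rho+\sqrt{\delta_i}+\delta_i\big)-rD\ge m-C\big(\rho m+D^2\log n+\sqrt m\,D\big).$$

For the last inequality, the indices with $\delta_i>\rho^2$ satisfy $c_i\le5\delta_i$ and are covered by (2.2). This proves the first assertion.

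It remains to bound the negative terms of $V(\kappa^\varepsilon)$. A pair with $a_j\ge2c_i$ contributes at most $4c_i/a_j$ in absolute value. By (4.1) and $s/w\le r$, these pairs contribute at most $C(\rho m\log n+rD)$.

Now let $\varepsilon\le\theta\le1/2$. If $1-c_i/a_j\le\theta$, then both $g_i$ and $g_j$ lie above $\tau+w/4$ and within $2\theta w$ of $\tau+w$. By Lemma 4.1 there are at most $C(\theta M+D)^2$ such pairs. Each pair contributes at most $\max\{1-c_i/a_j,\varepsilon\}^{-2}$. Summing dyadically in $\theta$ gives $C(M^2\log n+D^2/\varepsilon^2)$.

By (4.3) and the assumption on $D$, all these quantities are $o(m)$. ∎

### 4.2. Comparison with the GOE density

Let $\varepsilon_0=\omega^{9/2}/\sqrt m$. The *dyadic levels* are the numbers $2^a\varepsilon_0\le\omega^{-3}$, for $a=0,1,\dots$. A dyadic level $\varepsilon$ is *admissible* for a configuration if the configuration is $\varepsilon$-ordered and $V(\kappa^\varepsilon)\ge m/2$.

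The *class* of a configuration is its least admissible level, or $\varepsilon=1$ if there is none. Put

$$\Delta_\varepsilon=\omega^{-4}\varepsilon\sqrt m\ \ge\ \sqrt\omega .$$

The next lemma removes the singular denominator in (3.2).

**Lemma 4.3.** *On class $\varepsilon$ there is a map $g\mapsto g'$, which moves only the points of $\mathcal T$ and fixes $\tau$, such that*

$$\frac{\Pi(\kappa^\varepsilon)\,p(g)}{\prod|1+\kappa_{ij}|}\le\exp\Big(\frac{C\log n}{\omega^2}\big(D^2+\Delta_\varepsilon^2\big)\Big)\,p(g')\,\Big|\frac{\partial g'}{\partial g}\Big|, \tag{4.4}$$

$$D\le2D(g')+C\omega^{-2}\Delta_\varepsilon . \tag{4.5}$$

*For $\varepsilon<1$, the map is injective and its values are ordered configurations. For $\varepsilon=1$, it is injective on each of at most $n^2+1$ pieces.*

*Proof.* Let $p^\circ$ be $p$ with the factors $|g_j-g_i|$, $i\in\mathcal C$, $j\in\mathcal T$, deleted. The left side of (4.4) equals

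$$p^\circ(g)\prod_{i\in\mathcal C,\ j\in\mathcal T}\max\{g_j-g_i,\ \varepsilon a_j\}. \tag{4.6}$$

*A general shift.* Fix $b>\tau$ and $L\ge2h>0$, with $L\ge n^{-2}$ if $\tau<2$. Let $v$ equal $h$ on $(-\infty,b]$, vanish on $[b+L,\infty)$, and be affine in between. Set $g_j'=g_j+v(g_j)$ for $j\in\mathcal T$. Let $J$ be the number of points that move, and let $\delta=\delta(b+L)$. We claim that

$$\log\frac{p^\circ(g)}{p^\circ(g')\,|\partial g'/\partial g|}\le CJh\Big(n\rho_\tau\log n+n\sqrt\delta+n\delta+\frac DL\Big). \tag{4.7}$$

Consider one moving point, with displacement $v_j$. Its contributions to the left side are as follows.

* The Gaussian factor contributes at most $nv_j(1+\delta/2)$.
* Its interactions with $\mathcal B$ contribute at most $-v_j\sum_{l\in\mathcal B}(b+L-g_l)^{-1}$. By (2.2) and (4.2), the sum is at least $n(1-\sqrt\delta-C\rho_\tau)-2D/L$.
* Its interaction with $l\in\mathcal T$ contributes at most $2h/\max\{L,|g_j-g_l|\}$. These terms are summed by (4.1).
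* The Jacobian contributes at most $2h/L$.

The leading terms $nv_j$ cancel, and (4.7) follows.

*Dyadic classes.* Take $b=\tau+w$, $h=3\varepsilon w$ and $L=\omega^2h\le w/10$. These parameters do not depend on the points of $\mathcal T$, so the map is injective.

If $g_j-g_i<\varepsilon a_j$, then $a_j\le(1+2\varepsilon)w$ and $v(g_j)\ge0.9h$. Hence

$$g_j'-g_i\ge0.9h-\varepsilon w\ge\varepsilon a_j.$$

Thus every factor of the product in (4.6) is at most $g_j'-g_i$. In particular, $g'$ is ordered.

For an inner configuration, $J\le C(\omega^2\varepsilon M+D)$ and $\delta\le20\rho_\tau^2$. The right side of (4.7) is then at most $C\omega^{-2}(\omega^2\varepsilon M+D)^2\log n$. By (4.3), $\omega^2\varepsilon M\le C(\Delta_\varepsilon+D)$.

For an outer configuration, all points of $\mathcal T$ exceed $2+\delta/2$. Moreover, $h\le4\varepsilon\delta$ and $\rho_\tau^2\le\delta$. By (2.1), we have $J\le D$ and $Jn\iota(\delta)\le CD^2$. The right side of (4.7) is then at most $C(\varepsilon\log n+\omega^{-2})D^2$. This proves (4.4) in both cases.

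Finally, $n_{g'}(x+h)\le n_g(x)\le n_{g'}(x)$, and the two counting functions agree below the lowest point of $\mathcal T$. Hence $D\le D(g')+C\varepsilon M$. Together with (4.3), this gives (4.5).

*The class $\varepsilon=1$.* Take

$$h=\frac{\sqrt m}{n\rho\,\omega^6},\qquad b=\tau+h,\qquad L=\omega^2h .$$

Then $n\rho L=\Delta_1$, $L\le\rho^2$ and $J\le C(\Delta_1+D)$.

If $\tau\le2+\rho^2$, then $\delta\le3\rho^2$. Otherwise all points of $\mathcal T$ exceed $2+\delta/3$, and (2.1) gives $Jhn(\sqrt\delta+\delta)\le C(h/\rho^2)D^2$. In both cases (4.7) is at most $C\omega^{-2}(D^2+\Delta_1^2)\log n$.

Now shift all of $\mathcal T$ by a further amount $\ell n^{-12}$, with $\ell\in\{0,\dots,n^2\}$. Choose the least $\ell$ for which all distances between $\mathcal T$ and $\mathcal C$ are at least $n^{-12}/2$. Such an $\ell$ exists, because each pair excludes at most one value. The pieces in the statement are the level sets of $\ell$. Since $\max_j g_j\le2+D$, this extra shift lowers $\log p^\circ$ by at most $n^{-7}D$.

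The factors in (4.6) now equal $a_j$. For each $i\in\mathcal C$ we claim that

$$\sum_{j\in\mathcal T}\log\frac{a_j}{|g_j'-g_i|}\le Cc_i\Big(n\rho+\frac Dh\Big)\log n. \tag{4.8}$$

A term with $a_j>\max\{h,2c_i\}$ is at most $2c_i/a_j$, and (4.1) sums these terms. For the remaining terms there are two cases.

* If $c_i\le h/2$, they are nonpositive, because the corresponding points were moved by at least $h$.
* If $c_i>h/2$, there are at most $C(n\rho c_i+D)\le Cc_i(n\rho+D/h)$ of them, and each is at most $C\log n$.

This proves (4.8). Its sum over $i$ is at most $C(\omega^{-4}\Delta_1^2+\omega^{-2}\Delta_1D)\log n$, which gives (4.4). No point moves by more than $2h$, so $D\le D(g')+Cn\rho h$, which gives (4.5). ∎

### 4.3. Proof of Theorem 4.1

We first bound the total mass of configurations. Fix the set of points $g$. Among ordered configurations, $\tau$ determines $\mathcal C$, and $\nu$ is a continuous decreasing function of $\tau>0$. So for every symmetric function $\Phi\ge0$,

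$$\int_{\text{ordered},\ \tau>\tau_0,\ m\le\nu\le m+1}|\partial_\tau\nu|\,\Phi(g)\,p(g)\le\mathbb E\Phi, \tag{4.9}$$

where the expectation is under the GOE law.

Without the ordering, there are at most $n^{2\sqrt m+1}$ choices for the set of points in $\mathcal C$. The bound (4.9) then holds with this extra factor, which is at most $\exp(3\omega^{-2}\Delta_1^2\log n)$. It is needed only for class $1$, where it is absorbed by the exponential in (4.4).

The map of Lemma 4.3 preserves $\tau$, $\nu$, $\partial_\tau\nu$ and $w$. In every class $V(\kappa^\varepsilon)\ge0$, so Lemma 2.1 gives

$$\psi_{m-d}(\kappa)\le(m+2)\,\Pi(\kappa^\varepsilon)\,\chi\big(V(\kappa^\varepsilon)\big). \tag{4.10}$$

Also $1+2w\le Cn$, and there are $O(\log n)$ classes. We split (3.2) into three parts.

*(a) Configurations with $D>\Delta_\varepsilon$.* By (4.5), $D(g')\ge D/3\ge\sqrt\omega/3$. By (4.4), (4.9) and (4.10), these configurations contribute at most

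$$n^C\,\mathbb E\Big[\exp\big(C\omega^{-2}D^2\log n\big);\ D\ge\sqrt\omega/3\Big].$$

By Lemma 2.3, this is at most $e^{-c\log^3n}$.

*(b) Configurations with $D\le\Delta_\varepsilon$ and $\varepsilon>\varepsilon_0$.* Let $\varepsilon'$ be the largest dyadic level below $\varepsilon$. Then $\varepsilon'\ge\omega^{-3}\varepsilon/2$, so $D\le2\varepsilon'\sqrt m/\omega$.

The level $\varepsilon'$ is not admissible. By Lemma 4.2, the configuration is therefore not $\varepsilon'$-ordered, and some entry satisfies $\kappa_{ij}<-1-\varepsilon'$. Moreover, $V(\kappa^\varepsilon)\ge m/2$. This follows from admissibility if $\varepsilon<1$, and from Lemma 4.2 if $\varepsilon=1$.

Delete that entry from $\kappa^\varepsilon$. This does not decrease $V$, and it multiplies $\Pi$ by $1/\varepsilon\le n$. Monotonicity of $\psi$ and Lemma 2.2 give

$$\psi_{m-d}(\kappa)\le n^C\,\Pi(\kappa^\varepsilon)\,e^{-cm\varepsilon'^2}\le n^C\,\Pi(\kappa^\varepsilon)\,e^{-c\omega^2\Delta_\varepsilon^2}.$$

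This gain dominates the loss in (4.4). The total contribution is at most $n^Ce^{-c\omega^3}$.

*(c) Configurations with $\varepsilon=\varepsilon_0$ and $D\le\sqrt\omega$.* The exponent in (4.4) is $O(\omega^{-1}\log n)=o(1)$. Also $w=o(1)$. Indeed, $w\le40\rho^2$ for inner configurations, and $n\,\iota(w/2)\le D^2$ for outer ones.

By Lemma 4.2, $V(\kappa^{\varepsilon_0})\ge(1-o(1))m$. Hence (4.10) becomes

$$\psi_{m-d}(\kappa)\le\frac{1+o(1)}{\sqrt{2\pi m}}\,\Pi(\kappa^{\varepsilon_0}).$$

By (4.4) and (4.9), this part contributes at most $1+o(1)$.

Altogether,

$$\mathbb E\mathcal Z\le1+o(1). \tag{4.11}$$

It remains to remove the restriction in the definition of $\mathcal Z$. For a fixed unit vector $(x_0,x)\in R^{m+1}$, the eigenvalues of $\sqrt{2/n}\,(x_0A_0+\mathscr Ax)$ have density $p$. If the $k$-th of them is at most $2-\rho^2$, then $D\ge cn\rho^3$. By Lemma 2.3, this has probability at most $\exp(-cn^2\rho^6/\log^2n)$.

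An $n^{-3}$-net of the unit sphere has at most $e^{Cm\log n}$ points. By Markov's inequality, the scaled matrix is $n^2$-Lipschitz in $(x_0,x)$ with probability $1-o(1)$. A union bound therefore shows that, with probability $1-o(1)$,

$$\sqrt{2/n}\,f(x)>\tau_0\sqrt{1+|x|^2}\qquad\text{for all }x\in R^m.$$

On this event $f$ is coercive, and $\mathcal Z$ counts all second-order stationary points. A global minimizer exists, so $\mathcal Z\ge1$ by Proposition 3.2. Now (4.11) gives

$$\mathbb P(\mathcal Z\ge2)\le\mathbb E\mathcal Z-\mathbb P(\mathcal Z\ge1)=o(1).$$

This proves assertion 1. Assertions 2 and 3 follow from Propositions 3.1 and 3.2. ∎

## 5. An application

The sublevel sets of $f$ are the solution sets of matrix inequalities with a low-rank slack:

$$\Omega_t=\{x:\ A(x)\preceq tI+BB^T\ \text{ for some }B\in R^{n\times(k-1)}\}=\{x:f(x)\le t\}.$$

In the example of Section 1, $\Omega_0$ has exponentially many components. Theorem 4.1 rules this out for typical Gaussian data, at all levels simultaneously.

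**Corollary 5.1.** *Under the hypotheses of Theorem 4.1, the following holds with probability tending to one.*

1. *Every nonempty set $\Omega_t$ is compact and connected.*
2. *At every $x\ne x^*$, either $f'(x;\xi)<0$ for some $\xi$, or $x$ is stationary and its $\mathcal U$-Hessian has a negative eigenvalue.*
3. *Every sequence along which $f$ is bounded, and whose accumulation points are second-order stationary, converges to the global minimizer $x^*$.*

*Proof.* The set $\Omega_t$ is compact and semialgebraic, so it has finitely many components. A minimizer of $f$ on any one component is a local minimizer on $R^m$. Hence there is only one component.

Assertion 2 follows from the uniqueness of the second-order stationary point, because $(T)$ holds everywhere. Assertion 3 follows from the same uniqueness and from coercivity. ∎

For these problems, the assumption of [1] that $\lambda_k$ ranks first costs nothing, and the local optimality conditions of $\mathcal{VU}$-theory identify the global solution.

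## 6. Conclusions

For Gaussian affine families in the range (1.1), the $k$-th largest eigenvalue has a single local minimizer with probability tending to one. That minimizer satisfies the regularity conditions used by second-order methods.

The theorem describes the landscape and gives no bound on running time. It is natural to ask whether a method that escapes saddle points finds $x^*$ in polynomial time. We also do not know the precise range of $k$ in which uniqueness holds. The term $M^2\log n$ in the proof of Lemma 4.2 suggests that uniqueness may fail when $k$ is proportional to $n$, but we have not proved this. Structured families, such as diagonal shifts of a random matrix, also remain open.
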